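# Privacy from Thermal Noise and Secret Antenna Switching in Cell-free Hybrid Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a cell-free uplink in which $M$ access points (APs) sample their antennas through random switches for $\tau$ slots, and a central processing unit (CPU) obtains the sum of their Gram matrices. Xu, Wang, Zhu and You protect this sum by having each AP add Gaussian noise of variance $\nu^2$. We ask when that noise is needed, given the thermal noise already present. The answer depends on whether the CPU knows an AP's switch pattern. For bounded, well-conditioned channels and unit thermal noise, the CPU's best advantage in distinguishing two channels of one AP has order

$$\min\Big\{1,\frac{\tau}{\sqrt{M(1+\nu^2)}}\Big\}\ \text{ (public pattern)},\qquad \min\Big\{1,\frac{\tau}{\sqrt{M(\tau+\nu^2)}}\Big\}\ \text{ (secret pattern)}.$$

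Keeping the pattern secret therefore extends privacy without added noise from $\tau=o(\sqrt M)$ to $\tau=o(M)$. We also prove $(\epsilon,\delta)$ guarantees in both cases. The key ingredient is a smoothness theorem for Gram matrices of zero-filled Gaussian data. It allows arbitrary means, and both the dimension and the order of differentiation may be proportional to the number of rows.

## I. Introduction

In a cell-free hybrid massive MIMO system, each AP has fewer radio frequency (RF) chains than antennas and observes only part of its received signal matrix. The missing entries can be filled in cooperatively, but the data exchanged for this purpose carry information about the channels, and thus about user locations.

Xu, Wang, Zhu and You [1] proposed differentially private channel estimators for this setting. Each AP forms the Gram matrix of its zero-filled observations and perturbs it with Hermitian Gaussian noise, following [2]. The privacy accounting is done for the sum over the APs, which is what the CPU sees under secure aggregation [3]. This accounting gives no credit to the thermal noise or to the random switches. It is natural to ask how much protection they already provide.

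Privacy from randomness inherent in the data was formalized in [4]. In federated learning, it has been obtained from additive channel noise [5], [6] and from Gaussian sampling noise in aggregated gradients [7]. Conversely, participation patterns can undermine aggregation [8], [9].

In our problem the noise enters quadratically, and the existing methods have three limitations. Gaussian approximation of a Wishart matrix in total variation requires $\tau^3\ll M$ [10], [11]. The additive Wishart mechanism [12] uses complete Gaussian rows and protects against worst-case shifts, an approach that stops here at $\tau\approx\sqrt M$. The second-moment method for spiked matrices reaches $\tau\approx M$ [13], [14], but it relies on an explicit likelihood ratio. Zero filling destroys the unitary invariance that gives the Wishart law its explicit density.

Our contributions are as follows.

- We prove that, with a secret switch pattern and no added noise, an AP's channel is $(\epsilon,\delta)$-private with $\epsilon=O(\sqrt{\tau/M})$, up to logarithmic factors in $1/\delta$. We know of no earlier guarantee for the unperturbed zero-filled aggregate.
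- We determine the total variation leakage up to constant factors as a function of $M$, $\tau$ and $\nu$, for both public and secret patterns. Two linear tests attain the lower bounds.
- We prove a smoothness theorem that takes the place of the likelihood ratio in the second-moment method.

The smoothness proof uses Gaussian integration by parts, as in Malliavin calculus [15], and adds an absorption argument that controls its constants to very high order. It is combined with the overlap expansion familiar from additive Gaussian models [16].

Section II describes the system and the analytic tools. Section III presents the two tests. Section IV proves the privacy guarantees and scaling laws, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ is the spectral norm. $\mathbb H$ is the real Euclidean space of $\tau\times\tau$ Hermitian matrices. For $f:\mathbb H\to\mathbb R$, $D^kf\in\mathbb H^{\otimes k}$ is its $k$-th derivative. $\mathbb C^\Omega$ is the space of matrices supported on $\Omega$, and $(\cdot)_\Omega$ is the projection onto it. $\mathbf X_A$ consists of the rows of $\mathbf X$ indexed by $A$. TV denotes total variation distance. Positive constants $c,C$ may change from line to line.

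## II. System Description and Background

### A. Signal Model

There are $K$ users and $M\ge2$ APs. Each AP has $N_a$ antennas and $N_r$ RF chains, where $1\le N_r<N_a$. Put $p=N_r/N_a$. In each of $\tau$ slots, each AP independently selects a uniformly random set of $N_r$ antennas. The selected antenna-slot pairs of AP $l$ form its *pattern* $\Omega_l$. It observes

$$\mathbf Y_l=(\mathbf H_l\mathbf S+\mathbf N_l)_{\Omega_l}\in\mathbb C^{N_a\times\tau},$$

where $\mathbf H_l$ is its channel, $\mathbf S\in\mathbb C^{K\times\tau}$ contains the pilots and payload, and $\mathbf N_l$ has independent $\mathcal N_{\rm c}(0,1)$ entries. The CPU obtains

$$\widehat{\mathbf W}=\sum_{l=1}^M(\mathbf Y_l^{\rm H}\mathbf Y_l+\mathbf G_l).\tag{1}$$

Here $\mathbf G_l$ is $\nu$ times a standard Gaussian vector in $\mathbb H$, as in [1], and $\nu=0$ is allowed. All noises and patterns are independent.

Fix an AP $m$ to be protected. Let $n=(M-1)N_a$, and stack the channels of the *other* APs into $\mathbf H\in\mathbb C^{n\times K}$. Channels and symbols are deterministic and satisfy:

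- **(A1)** Symbols have unit modulus, as with QPSK. All channel entries have modulus at most $b$.
- **(A2)** $\mathbf H^{\rm H}\mathbf H\succeq\gamma M\mathbf I_K$ for some $\gamma>0$.

Constants depend only on $K,N_a,N_r,b,\gamma$ unless stated otherwise.

### B. Privacy of a Channel

We let the CPU know $\mathbf S$, $\mathbf H$ and the patterns $\Omega_{-m}$ of the other APs. Its *secret-pattern view* is $(\widehat{\mathbf W},\Omega_{-m})$. Its *public-pattern view* is $(\widehat{\mathbf W},\Omega_{-m},\Omega_m)$.

*Definition 1:* Let $P,P'$ be the laws of a view under two channels $\mathbf H_m,\mathbf H_m'$ satisfying (A1). The view is $(\epsilon,\delta)$-*channel private* if $P(E)\le e^\epsilon P'(E)+\delta$ for all such pairs and all events $E$. Its *leakage* is the supremum of ${\rm TV}(P,P')$ over these pairs. We denote the two leakages by $\mathcal L_{\rm sec}$ and $\mathcal L_{\rm pub}$.

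As in [1], the unit of protection is one AP. The protected object here is its channel, whereas [1] protects its received matrix. Remark 1 covers the latter notion.

### C. Background on Gaussian Analysis

For $\Omega\subseteq[n]\times[\tau]$, regard $\mathbb C^\Omega$ as a real Euclidean space with gradient $\nabla$. Write $\partial_{it}$ and $\bar\partial_{it}$ for the Wirtinger derivatives in entry $(i,t)$. Let $\boldsymbol\Xi_s\in\mathbb C^\Omega$ have independent $\mathcal N_{\rm c}(0,s)$ entries on $\Omega$, and set $P_s\Phi(\mathbf X)=\mathbb E\Phi(\mathbf X+\boldsymbol\Xi_s)$.

*Lemma 1 (Standard facts [15], [17]):* Let $\Phi$ be a smooth vector-valued function which, together with its derivatives, has polynomial growth.

(a) Integration by parts: $\mathbb E[\boldsymbol\Xi_s(i,t)\Phi(\boldsymbol\Xi_s)]=s\,\mathbb E\bar\partial_{it}\Phi(\boldsymbol\Xi_s)$ for $(i,t)\in\Omega$.

(b) Reverse Poincaré inequality: $\|\nabla P_s\Phi\|^2\le(2/s)P_s\|\Phi\|^2$.

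(c) Logarithmic Sobolev inequality: ${\rm Ent}\,\|\Phi(\boldsymbol\Xi_s)\|^2\le s\,\mathbb E\|\nabla\Phi(\boldsymbol\Xi_s)\|^2$, where ${\rm Ent}\,U=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$.

(d) Hypercontractivity: for scalar $\Phi$ and $0<u<1$,
$$\mathbb E|P_{1-u}\Phi(\boldsymbol\Xi_u)|^2\le\big(\mathbb E|\Phi(\boldsymbol\Xi_1)|^{1+u}\big)^{2/(1+u)}.$$

(e) In the orthogonal Hermite decomposition for $\boldsymbol\Xi_s$, differentiation lowers the degree by one. A component $\Phi$ of degree $d$ satisfies $\mathbb E\|\nabla\Phi\|^2=(2d/s)\mathbb E\|\Phi\|^2$.

## III. Channel Inference from the Aggregate

In this section we give two tests between $\mathbf H_m=b\,\mathbf e_1\mathbf e_1^{\rm T}$ and $\mathbf H_m'=\mathbf 0$. Each evaluates one linear function of $\widehat{\mathbf W}$ in $O(\tau^2)$ operations.

### A. Leakage of a Linear Statistic

*Lemma 2:* Let the real random variable $T_0$ be independent of $T_1,T_1'$. Suppose that ${\rm Var}\,T_0\le V$, $|\mathbb ET_1-\mathbb ET_1'|\ge d>0$, and $\mathbb ET_1^2,\mathbb ET_1'^2\le Q$. Then

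$${\rm TV}(T_0+T_1,T_0+T_1')\ge c(d,Q)/\sqrt{1+V}.$$

*Proof:* Take $x=\min\{1,d/(2Q)\}/\sqrt{1+V}$. Then $|\mathbb Ee^{{\rm i}xT_0}|\ge1-x^2V/2\ge1/2$, and
$$|\mathbb Ee^{{\rm i}xT_1}-\mathbb Ee^{{\rm i}xT_1'}|\ge xd-x^2Q\ge xd/2.$$
The product of the two left sides is at most twice the total variation distance. □

Below, $T_1$ and $T_1'$ are the contributions of $\mathbf Y_m^{\rm H}\mathbf Y_m$ under the two hypotheses, and $T_0$ collects all other terms.

### B. Energy Test

Put $\mathbf u=\mathbf S^{\rm H}\mathbf e_1/\tau$ and $T=\mathbf u^{\rm H}\widehat{\mathbf W}\mathbf u$. This test uses no pattern.

A received row $\mathbf y$ contributes $|\mathbf y\mathbf u|^2$. The variable $\mathbf y\mathbf u$ is an average of $\tau$ independent terms. Its mean is bounded, and its second and fourth central moments are $O(\tau^{-1})$ and $O(\tau^{-2})$. The contribution of each AP therefore has bounded mean and variance $O(1/\tau)$.

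The perturbation contributes variance $M\nu^2/\tau^2$, and the means under the two hypotheses differ by at least $p^2b^2$. Lemma 2 with $V=CM(\tau+\nu^2)/\tau^2$ gives

$$\mathcal L_{\rm sec}\ge c\min\Big\{1,\frac{\tau}{\sqrt{M(\tau+\nu^2)}}\Big\}.\tag{2}$$

### C. Pattern-matched Test

If $\Omega_m$ is known, the CPU can cancel the mean signals of all other APs. Let $\omega_t$ indicate that the first antenna of AP $m$ is selected in slot $t$.

> **Algorithm 1: Pattern-matched test**
>
> 1. Split the slots into two parts whose sizes differ by at most one.
> 2. On the first part, set $\xi_t=(\omega_t-p)\overline{\mathbf S(1,t)}$. Let $\boldsymbol\Pi$ project onto the kernel of the corresponding submatrix of $\mathbf S$.
> 3. Set $\mathbf u=\boldsymbol\Pi\boldsymbol\xi/\|\boldsymbol\Pi\boldsymbol\xi\|^2$, extended by zero. Construct $\mathbf v$ in the same way on the second part.
> 4. Output $T={\rm Re}(\mathbf u^{\rm H}\widehat{\mathbf W}\mathbf v)$.

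We always have $\|\boldsymbol\xi\|^2\ge c\tau$, whereas $\mathbb E\|(\mathbf I-\boldsymbol\Pi)\boldsymbol\xi\|^2\le K$. So, with probability at least $1-C/\tau$, both vectors are defined and $\|\mathbf u\|^2,\|\mathbf v\|^2\le C/\tau$. Condition on such an $\Omega_m$.

By construction, $\mathbf S\mathbf u=\mathbf 0$ and $\sum_t\omega_t\mathbf S(1,t)u_t=1$, and likewise for $\mathbf v$. For any received row $\mathbf y$, the variables $\mathbf y\mathbf u$ and $\mathbf y\mathbf v$ are independent and have variance $O(1/\tau)$. Their means equal $b$ for the first antenna of AP $m$ under $\mathbf H_m$, and vanish in every other case.

The mean of $T$ thus changes by $b^2$ between the hypotheses, while each other AP contributes variance only $O(\tau^{-2})$. Apply Lemma 2 with $V=CM(1+\nu^2)/\tau^2$ and average over $\Omega_m$. For $\tau$ at least a constant $\tau_0$,

$$\mathcal L_{\rm pub}\ge c\min\Big\{1,\frac{\tau}{\sqrt{M(1+\nu^2)}}\Big\}.\tag{3}$$

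## IV. Privacy and Block Length Tradeoff Analysis

We now show that no test improves on (2) or (3) by more than a constant factor. Informally, one AP adds a low-rank matrix of norm about $\tau$. If its direction is known, it competes with fluctuations of size $\sqrt M$. If its direction is unknown, it competes with their spectral norm $\sqrt{M\tau}$. To prove this against all tests, we first establish that the law of the other APs' aggregate is very smooth.

### A. Smoothness of the Aggregate

In this subsection $\Omega\subseteq[n]\times[\tau]$ is deterministic. Put $A_t=\{i:(i,t)\in\Omega\}$ and assume only that

$$|A_t\cap A_r|\ge\rho n\quad\text{for all }t,r.\tag{4}$$

Constants in this subsection depend only on $\rho>0$. For $\Phi:\mathbb C^\Omega\to\mathbb H$, define the $n\times\tau$ matrix

$$({\rm div}\,\Phi)(i,t)=\sum_{r:(i,r)\in\Omega}\bar\partial_{ir}\Phi(r,t).$$

In the next two lemmas, $\Phi$ is as in Lemma 1 and is evaluated at $\mathbf Y=\mathbf X+\boldsymbol\Xi_u$, where $\mathbf X\in\mathbb C^\Omega$ and $u>0$ are arbitrary.

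*Lemma 3:* If $\tau\le cn$, then
$$nu\,\mathbb E\|\Phi\|^2\le C\big(\mathbb E\|(\mathbf Y\Phi)_\Omega\|^2+u^2\mathbb E\|\nabla\Phi\|^2\big).$$

*Proof:* See Appendix A.

*Lemma 4:* $\mathbb E\|{\rm div}\,\Phi\|^2\le(\tau/u)\mathbb E\|\Phi\|^2+\frac12\mathbb E\|\nabla\Phi\|^2$.

*Proof:* See Appendix B.

A *test function* is a smooth $f:\mathbb H\to[0,1]$ whose derivatives of each order are bounded.

*Theorem 1:* Let $\ell\ge6$ be an integer with $\ell^2(\tau+\ell)\le cn$. For any $\mathbf X\in\mathbb C^\Omega$ and any test function $f$, put

$$\mathbf W_0=(\mathbf X+\boldsymbol\Xi_1)^{\rm H}(\mathbf X+\boldsymbol\Xi_1),\qquad a=\mathbb Ef(\mathbf W_0)+e^{-\ell}.$$

Then

$$\|\mathbb ED^kf(\mathbf W_0)\|\le(Ck\ell^2/n)^{k/2}a\qquad(1\le k\le cn),\tag{5}$$

$$\|(\mathbf X\,\mathbb EDf(\mathbf W_0))_\Omega\|\le C\sqrt\ell\,a.\tag{6}$$

*Proof:* Set $g_j(\mathbf Y)=D^jf(\mathbf Y^{\rm H}\mathbf Y)$ and $\Phi_j^s=P_sg_j$. For $j\ge1$, expand the last $j-1$ tensor factors in an orthonormal basis. This makes $\Phi_j^s$ a family of $\mathbb H$-valued functions. Matrix operations act on each member, and Lemmas 3 and 4 apply by summation.

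*Step 1: Consecutive orders.* The chain rule gives $\nabla g_{j-1}=2(\mathbf Yg_j)_\Omega$. Applying $P_s$ and Lemma 1(a), we obtain

$$\tfrac12\nabla\Phi_{j-1}^s=(\mathbf Y\Phi_j^s)_\Omega+s({\rm div}\,\Phi_j^s)_\Omega.\tag{7}$$

Insert (7) into Lemma 3 and use Lemma 4. With all functions evaluated at $\mathbf X+\boldsymbol\Xi_u$, this gives a constant $C_1$ such that

$$nu\,\mathbb E\|\Phi_j^s\|^2\le C_1\Big[\mathbb E\|\nabla\Phi_{j-1}^s\|^2+(s^2+u^2)\mathbb E\|\nabla\Phi_j^s\|^2+\frac{s^2\tau}{u}\mathbb E\|\Phi_j^s\|^2\Big].\tag{8}$$

*Step 2: A bound uniform in the mean.* To absorb the order-$j$ terms on the right, we take a supremum over all means and noise levels:

$$R_j=\sup_{\mathbf X\in\mathbb C^\Omega,\ 0<s\le1}s^{2j}\,\mathbb E\|\Phi_j^s(\mathbf X+\boldsymbol\Xi_s)\|^2.$$

This is finite because $D^jf$ is bounded, and $R_0\le1$. Let $j\ge1$, $h=s/(4j)$ and $i\in\{j-1,j\}$. Since $\Phi_i^s=P_h\Phi_i^{s-h}$, Lemma 1(b) gives

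$$\begin{aligned}\mathbb E\|\nabla\Phi_i^s(\mathbf X+\boldsymbol\Xi_s)\|^2&\le\frac2h\,\mathbb E\|\Phi_i^{s-h}(\mathbf X+\boldsymbol\Xi_{s+h})\|^2\\&\le\frac2h(s-h)^{-2i}R_i\le16j\,s^{-2i-1}R_i.\end{aligned}$$

For the second inequality, condition on an independent noise component of variance $2h$ and include it in the mean. The third uses $(1-1/(4j))^{2j}\ge1/2$.

Take $u=s$ in (8), multiply by $s^{2j-1}$, and take the supremum. We get

$$nR_j\le C_1\big[16jR_{j-1}+(32j+\tau)R_j\big].$$

For $\tau,j\le cn$, the coefficient of $R_j$ on the right is at most $n/2$. Hence $R_j\le(32C_1j/n)R_{j-1}$, and

$$R_j\le(32C_1j/n)^j.\tag{9}$$

*Step 3: A bound relative to $a$.* Now fix $\mathbf X$ and put

$$\psi_j(u)=\mathbb E\|\Phi_j^{1-u}(\mathbf X+\boldsymbol\Xi_u)\|^2.$$

By Jensen's inequality $\psi_j$ is nondecreasing, and $\psi_j(0)=\|\mathbb ED^jf(\mathbf W_0)\|^2$. For $u\le3/\ell\le1/2$, (9) and Lemma 1(d) give

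$$\psi_j(u)\le4^jR_j\le(128C_1j/n)^j,\qquad\psi_0(u)\le a^{2/(1+u)}\le e^6a^2.\tag{10}$$

The last inequality uses $a\ge e^{-\ell}$. Lemma 1(b) also gives

$$\mathbb E\|\nabla\Phi_j^{1-u}(\mathbf X+\boldsymbol\Xi_u)\|^2\le(2/h)\psi_j(u+h)\qquad(0<h\le1-u).\tag{11}$$

Take $s=1-u$ and $1/\ell\le u\le3/\ell$ in (8). Its last term is at most half its left side, because $\tau\ell^2\le cn$. Bound the two gradient terms by (11), with $h=1/(k\ell)$ and $h=1/\ell^2$ respectively. Put $\kappa=8C_1k\ell^2/n$, and choose $c$ so that $8C_1\ell^3/n\le e^{-2}$. Then

$$\psi_j(u)\le\max\Big\{\kappa\,\psi_{j-1}\Big(u+\frac1{k\ell}\Big),\ e^{-2}\psi_j\Big(u+\frac1{\ell^2}\Big)\Big\}.$$

Start at $(j,u)=(k,1/\ell)$ and repeatedly follow the larger term. Stop after $k$ steps of the first kind or $\ell$ steps of the second kind. Throughout, $u\le3/\ell$.

In the first case, (10) yields the bound $e^6\kappa^ka^2$. In the second case, it yields $\kappa^{k-j}e^{-2\ell}(128C_1j/n)^j\le\kappa^ka^2$, where $j$ is the final order. Thus

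$$\psi_k(1/\ell)\le e^6\kappa^ka^2,\tag{12}$$

which implies (5).

*Step 4: Proof of (6).* Use (7) with $j=s=1$ at $\mathbf Y=\mathbf X$. By (10) and (11) with $u=0$ and $h=1/\ell$, we have $\|\nabla\Phi_0^1(\mathbf X)\|^2\le C\ell a^2$. By Cauchy–Schwarz, (11) and (12),

$$\|{\rm div}\,\Phi_1^1(\mathbf X)\|^2\le\tau\|\nabla\Phi_1^1(\mathbf X)\|^2\le C\tau\ell^3a^2/n\le C\ell a^2.$$

Since $\Phi_1^1(\mathbf X)=\mathbb EDf(\mathbf W_0)$, (6) follows. □

### B. Privacy Analysis

Let $\Omega$ now be the stacked pattern of the other APs, and let $\mathbf X=(\mathbf H\mathbf S)_\Omega$. Given $\Omega$, their unperturbed aggregate has the law of $\mathbf W_0$ in Theorem 1. For an integer $\ell\ge6$ and a test function $f$, define

$$F(\boldsymbol\Delta)=\mathbb E[f(\mathbf W_0+\boldsymbol\Delta)\mid\Omega]+e^{-\ell},\qquad\theta=\ell\sqrt{(\tau+\ell)/n}.$$

Note that $e^{-\ell}\le F\le2$.

Write $\mathbf Z=\mathbf Y_m-p\mathbf H_m\mathbf S$. Over the randomness of both $\Omega_m$ and $\mathbf N_m$, its columns are independent and centered, with uniformly sub-Gaussian entries. This centering is where secrecy is used. We have

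$$\mathbf Y_m^{\rm H}\mathbf Y_m=\mathbf Z^{\rm H}\mathbf Z+\mathbf S^{\rm H}\mathbf B+\mathbf B^{\rm H}\mathbf S,\qquad\mathbf B=\tfrac{p^2}2\mathbf H_m^{\rm H}\mathbf H_m\mathbf S+p\mathbf H_m^{\rm H}\mathbf Z.\tag{13}$$

For every pattern, $\|\mathbf Y_m\|$, $\|\mathbf Z\|$ and $\|\mathbf B\|$ are at most $U=C(\sqrt\tau+\|\mathbf N_m\|)$. The moments of the gamma distribution and Markov's inequality give

$$\mathbb EU^{2k}\le(C(\tau+k))^k,\qquad\Pr[U^2>C(\tau+\ell)]\le e^{-\ell}.\tag{14}$$

*Lemma 5:* Suppose $\theta\le c$. Outside a set of patterns $\Omega$ of probability at most $e^{-c'M}$, where $c'>0$ is a constant, the following hold for all test functions $f$, all $\boldsymbol\Delta\in\mathbb H$ and all $\mathbf H_m$ satisfying (A1):

$$\|DF(\boldsymbol\Delta)\|+\|\mathbf S\,DF(\boldsymbol\Delta)\|\le\frac{C\ell}{\sqrt n}F(\boldsymbol\Delta),\tag{15}$$

$$|\mathbb EF(\mathbf Z^{\rm H}\mathbf Z)-F(\mathbf 0)|\le C\theta F(\mathbf 0).\tag{16}$$

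*Proof:* With the stated probability, (4) holds with $\rho=p^2/2$, and

$$\mathbf H_{A_t}^{\rm H}\mathbf H_{A_t}\succeq\tfrac12p\gamma M\mathbf I_K\ \text{ for all }t,\qquad\|\mathbf X-p\mathbf H\mathbf S\|_2\le C\sqrt n.\tag{17}$$

The first two assertions follow from Hoeffding's inequality across APs and a union bound. For the last, split the rows by antenna index into $N_a$ matrices with independent, centered, bounded entries. Each has spectral norm at most $C(\sqrt n+\sqrt\tau)$, except with probability $Ce^{-n}$ [18]. Fix such an $\Omega$.

Apply Theorem 1 to $f(\cdot+\boldsymbol\Delta)$ and put $\boldsymbol\Lambda=DF(\boldsymbol\Delta)$. The bound on $\|\boldsymbol\Lambda\|$ is (5) with $k=1$. Using (17) column by column, and then (6), we get

$$c\sqrt n\,\|\mathbf S\boldsymbol\Lambda\|\le p\|(\mathbf H\mathbf S\boldsymbol\Lambda)_\Omega\|\le\|(\mathbf X\boldsymbol\Lambda)_\Omega\|+C\sqrt n\,\|\boldsymbol\Lambda\|\le C\ell F(\boldsymbol\Delta).$$

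This proves (15).

For (16), let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Given $\mathbf Z'$, each of the $N_a^2$ entries of $\mathbf Z\mathbf Z'^{\rm H}$ is centered and sub-Gaussian with parameter $C\|\mathbf Z'\|$. Hence, by (14),

$$\|\mathbb E(\mathbf Z^{\rm H}\mathbf Z)^{\otimes j}\|^2=\mathbb E\|\mathbf Z\mathbf Z'^{\rm H}\|^{2j}\le(Cj(\tau+j))^j.\tag{18}$$

Expand $F(\mathbf Z^{\rm H}\mathbf Z)$ about $\mathbf 0$, with remainder of order $k=\tau+\ell$, and take expectations. Theorem 1 covers this order because $k\le\theta^2n$. By (5), (18) and $j!\ge(j/e)^j$, the term of order $1\le j<k$ has modulus at most

$$\frac1{j!}\Big(\frac{Cj\ell^2}{n}\Big)^{j/2}(Cj(\tau+j))^{j/2}F(\mathbf 0)\le(C\theta)^jF(\mathbf 0).$$

Since (5) holds for every translate of $f$, the expected remainder is at most

$$\frac2{k!}\Big(\frac{Ck\ell^2}{n}\Big)^{k/2}\mathbb E\|\mathbf Z\|^{2k}\le2(C\theta)^k.$$

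If $C\theta\le e^{-1}$, this is at most $2C\theta e^{-\ell}\le2C\theta F(\mathbf 0)$. Summing the geometric series proves (16). □

*Theorem 2:* Let $0<\delta\le1/2$ and $0<\epsilon\le1$. For every $\nu\ge0$, the secret-pattern view is $(\epsilon,\delta)$-channel private if

$$\epsilon\ge C\ln(1/\delta)\sqrt{\frac{\tau+\ln(1/\delta)}{M}}.$$

The public-pattern view is $(\epsilon,\delta)$-channel private if

$$\epsilon\ge C\ln(1/\delta)\,\frac{\tau+\ln(1/\delta)}{\sqrt M}.$$

*Proof:* Adding the perturbation is post-processing, so assume $\nu=0$. Take $\ell=\lceil\ln(1/\delta)\rceil+6$. For $C$ large, either hypothesis implies $\theta\le c$ and $e^{-c'M}\le e^{-\ell}$. Condition on a pattern $\Omega$ as in Lemma 5. We claim that, for every admissible $\mathbf H_m$,

$$e^{-\epsilon/2}F(\mathbf 0)-2e^{-\ell}\le\mathbb EF(\mathbf Y_m^{\rm H}\mathbf Y_m)\le e^{\epsilon/2}F(\mathbf 0)+2e^{-\ell}.\tag{19}$$

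In the secret case, (15) bounds the derivative of $\ln F$ along $\mathbf S^{\rm H}\mathbf B+\mathbf B^{\rm H}\mathbf S$ by $C\ell\|\mathbf B\|/\sqrt n$. By (13) and (14),

$$|\ln F(\mathbf Y_m^{\rm H}\mathbf Y_m)-\ln F(\mathbf Z^{\rm H}\mathbf Z)|\le C\theta$$

except with probability $e^{-\ell}$. Together with (16) and $F\le2$, this gives (19).

In the public case, condition also on $\Omega_m$. By (14) and (15),

$$|\ln F(\mathbf Y_m^{\rm H}\mathbf Y_m)-\ln F(\mathbf 0)|\le C\ell(\tau+\ell)/\sqrt n$$

except with probability $e^{-\ell}$. This again gives (19).

The quantity $F(\mathbf 0)$ does not depend on $\mathbf H_m$. Applying (19) under both channels therefore gives

$$\mathbb Ef(\widehat{\mathbf W})\le e^\epsilon\,\mathbb E'f(\widehat{\mathbf W})+10e^{-\ell}.$$

Test functions approximate indicators in $L^1$ of the sum of the two conditional laws, so the inequality holds for all events. Average over the conditioned patterns, whose law is the same under both channels. The exceptional patterns add at most $e^{-\ell}$, and $11e^{-\ell}\le\delta$. □

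*Remark 1:* In [1], neighbors are arbitrary received matrices of norm at most $L$. If $\theta\le c$, (15) gives $(\epsilon,\delta)$-privacy of the aggregate for these neighbors whenever $C\ln(1/\delta)L^2/\sqrt M\le\epsilon\le1$. Since $L^2$ is proportional to $\tau$ there, this is the public-pattern scale.

### C. Leakage Bounds and Scaling Laws

*Theorem 3:* Under (A1) and (A2), uniformly over $M\ge2$, $\tau\ge\tau_0$ and $\nu\ge0$,

$$\mathcal L_{\rm pub}=\Theta\Big(\min\Big\{1,\frac{\tau}{\sqrt{M(1+\nu^2)}}\Big\}\Big),\qquad\mathcal L_{\rm sec}=\Theta\Big(\min\Big\{1,\frac{\tau}{\sqrt{M(\tau+\nu^2)}}\Big\}\Big).$$

*Proof:* The lower bounds are (2) and (3). For the upper bounds, first suppose $\tau\le cM$. Take $\ell=6$ and a pattern $\Omega$ as in Lemma 5. For each fixed $\Omega_m$, (14) and (15) give

$$|\mathbb EF(\mathbf Y_m^{\rm H}\mathbf Y_m)-F(\mathbf 0)|\le C\,\mathbb EU^2/\sqrt n\le C\tau/\sqrt M.$$

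When $\Omega_m$ is averaged out, (13)–(16) give instead

$$|\mathbb EF(\mathbf Y_m^{\rm H}\mathbf Y_m)-F(\mathbf 0)|\le C\theta+C\,\mathbb EU/\sqrt n\le C\sqrt{\tau/M}.$$

Compare both channels with $F(\mathbf 0)$, take the supremum over $f$, and add the exceptional probability $e^{-c'M}\le C/\sqrt M$. This yields

$$\mathcal L_{\rm pub}\le C\tau/\sqrt M,\qquad\mathcal L_{\rm sec}\le C\sqrt{\tau/M}.\tag{20}$$

For $\tau>cM$, (20) is trivial.

If $\nu>0$, the total perturbation is isotropic in $\mathbb H$ with variance $M\nu^2$. Shifting it by $\boldsymbol\Delta$ changes its law by at most $\|\boldsymbol\Delta\|/(\nu\sqrt M)$ in total variation. By (14), both leakages are therefore at most $C\tau/(\nu\sqrt M)$. Taking the minimum of this bound, (20) and 1 completes the proof. □

Solving for $\nu$ in Theorem 3 answers the question of Section I.

*Corollary 1:* Let $\tau\ge\tau_0$, and let the target leakage be $0<\eta\le c$. Put $\tau_*=\eta\sqrt M$ for a public pattern and $\tau_*=\eta^2M$ for a secret pattern. If $\tau\le c\tau_*$, no perturbation is needed. If $\tau\ge C\tau_*$, the least sufficient perturbation is

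$$\nu=\Theta\big(\tau/(\eta\sqrt M)\big).$$

The calibration of the singular value decomposition (SVD) estimator in [1] has this same dependence on $\tau$ and $M$, so it has the right order above $\tau_*$. Below $\tau_*$, that estimator can be run with no perturbation and no trimming step. The CPU's input is then exactly (1) with $\nu=0$, and there is no privacy-induced estimation error.

*Remark 2:* The secret-pattern proofs also apply when $N_r=N_a$. Secret switching therefore has the same order of leakage as a fully digital array, while public switching is worse by a factor of up to $\sqrt\tau$.

*Remark 3:* Some condition like (A2) is necessary for this gain. If $\mathbf H=\mathbf 0$, the energy test has $V=O(M(1+\nu^2)/\tau^2)$ and attains (3) without knowing any pattern.

*Remark 4:* APs that collude with the CPU can subtract their own contributions. The results then hold with $M$ and (A2) referring to the remaining APs.

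## V. Conclusions

We have determined, up to constant factors, how much the aggregated Gram matrix of a cell-free hybrid system reveals about one AP's channel. Without added noise, the leakage vanishes exactly when $\tau=o(\sqrt M)$ for a public switch pattern, and exactly when $\tau=o(M)$ for a secret one. Secrecy of the pattern is worth a perturbation variance of order $\tau$ at every AP.

The guarantees concern one release of the exact sum. They do not cover the later Frank–Wolfe iterations or the local data estimates of [1], and they do not hide network-wide quantities such as a user's total received power. We have not optimized the constants, which depend on the signal-to-noise bound $b$, or the dependence on $\delta$ in Theorem 2.

## Appendix

### A. Proof of Lemma 3

We first show that the event

$$E=\big\{\mathbf Y_{A_t}^{\rm H}\mathbf Y_{A_t}\succeq\tfrac12\rho nu\,\mathbf I_\tau\text{ for all }t\big\}$$

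fails with probability at most $e^{-c_1n}$, uniformly in $\mathbf X$. By scaling, take $u=1$.

Fix $t$. Let $\boldsymbol\Pi$ project onto the column space of $\mathbf X_{A_t}$, which has dimension at most $\tau$. Put $\mathbf V=(\boldsymbol\Xi_1)_{A_t}$. Then

$$\mathbf Y_{A_t}^{\rm H}\mathbf Y_{A_t}\succeq\mathbf Q:=\mathbf V^{\rm H}(\mathbf I-\boldsymbol\Pi)\mathbf V.$$

For a unit vector $\mathbf v$, the entries of $\mathbf V\mathbf v$ are independent complex Gaussians. Their variances are at most one and sum to $\sum_r|v_r|^2|A_t\cap A_r|\ge\rho n$. Hence $\mathbb E\mathbf Q\succeq(\rho n-\tau)\mathbf I$.

Moreover, $\mathbf v^{\rm H}\mathbf Q\mathbf v$ is a weighted sum of at most $n$ independent unit exponential variables, with weights in $[0,1]$. By Bernstein's inequality, it deviates from its mean by more than $\rho n/8$ with probability at most $2e^{-c_2n}$.

Take a union bound over $t$ and over a $1/4$-net of the unit sphere of size at most $9^{2\tau}$. Except with probability $2\tau9^{2\tau}e^{-c_2n}$, we obtain $\|\mathbf Q-\mathbb E\mathbf Q\|_2\le\rho n/4$ for every $t$. This proves the claim when $\tau\le cn$.

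Return to general $u$. On $E$,

$$\|(\mathbf Y\Phi)_\Omega\|^2=\sum_t\|\mathbf Y_{A_t}\Phi\mathbf e_t\|^2\ge\tfrac12\rho nu\|\Phi\|^2.$$

On its complement, use the entropy inequality $\mathbb E[\varphi\chi]\le{\rm Ent}\,\varphi+\mathbb E\varphi\ln\mathbb Ee^\chi$ with $\varphi=\|\Phi\|^2$ and $\chi=c_1n\mathbf 1_{E^c}$. Since $\mathbb Ee^\chi\le2$, Lemma 1(c) gives

$$c_1n\,\mathbb E[\|\Phi\|^2\mathbf 1_{E^c}]\le u\,\mathbb E\|\nabla\Phi\|^2+(\ln2)\,\mathbb E\|\Phi\|^2.$$

Because $1\le\tau\le cn$, we may assume $c_1n\ge2\ln2$. Adding the contributions of $E$ and $E^c$, we get

$$\tfrac12\mathbb E\|\Phi\|^2\le\frac2{\rho nu}\mathbb E\|(\mathbf Y\Phi)_\Omega\|^2+\frac u{c_1n}\mathbb E\|\nabla\Phi\|^2,$$

which proves the lemma. □

### B. Proof of Lemma 4

In this proof, norms and inner products are those of Gaussian $L^2$. It suffices to treat one column $\boldsymbol\phi=(\phi_r)$ of $\Phi$. Put $w_i=\sum_{r:(i,r)\in\Omega}\bar\partial_{ir}\phi_r$.

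Different Hermite degrees have orthogonal images under this map, so we may assume that $\boldsymbol\phi$ has a single degree $d\ge1$. Then $\mathbf w$ has degree $d-1$.

By Lemma 1(a), the adjoint of $\bar\partial_{ir}$ is $\bar\partial_{ir}^*=\overline{\boldsymbol\Xi_u(i,r)}/u-\partial_{ir}$. Thus $[\bar\partial_{i'r},\bar\partial_{ir}^*]=\mathbf 1\{i=i'\}/u$. For $z_r=\sum_{i\in A_r}\bar\partial_{ir}^*w_i$, it follows that

$$\|z_r\|^2=\frac1u\sum_{i\in A_r}\|w_i\|^2+\sum_{i,i'\in A_r}\langle\bar\partial_{i'r}w_i,\bar\partial_{ir}w_{i'}\rangle.$$

By Cauchy–Schwarz, the last sum is at most $\sum_{i,i'\in A_r}\|\bar\partial_{i'r}w_i\|^2$. Summing over $r$ and using Lemma 1(e),

$$\|\mathbf z\|^2\le\frac\tau u\|\mathbf w\|^2+\frac12\|\nabla\mathbf w\|^2=\frac{\tau+d-1}{u}\|\mathbf w\|^2.$$

Finally, $\|\mathbf w\|^2=\langle\boldsymbol\phi,\mathbf z\rangle\le\|\boldsymbol\phi\|\|\mathbf z\|$. Therefore

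$$\|\mathbf w\|^2\le\frac{\tau+d}{u}\|\boldsymbol\phi\|^2=\frac\tau u\|\boldsymbol\phi\|^2+\frac12\|\nabla\boldsymbol\phi\|^2.$$

Summing over degrees and columns completes the proof. □
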